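\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Uball}{{\mathbb B}}
\newcommand{\Usfer}{{\mathbb S}}
\newcommand{\nullv}{\mathbf{0}}
\newcommand{\conv}{{\rm co}\,}
\newcommand{\IGE}{{\rm IGE}}
\newcommand{\FlD}{\widehat{\partial}}
\newcommand{\ndc}{C^{\ominus}}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\incr}{{\rm inc}_C(\conv F;S;\bar x)}
\newcommand{\reg}{{\rm reg}\,}

\title[On nonconvex set-inclusive constraint systems]{On nonconvex set-inclusive constraint systems: Helly-type theorems and related optimality conditions}
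\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
The local analysis of a constraint $F(x)\subseteq C$, with $x\in\R^n$, rests on the metric $C$-increase property, which asks infinitely many scalar functions to decrease jointly at a linear rate. It is shown that this behaviour, and hence the metric regularity of Lipschitz inequality systems, obeys Helly's theorem, although neither convexity nor smoothness is assumed: the rate of the whole system is the infimum of the rates of its subsystems with $n+1$ members. Moreover, for $L$-Lipschitz data, subsystems with $k$ members determine the rate up to $(1+o(1))L/\sqrt k$, uniformly in the dimension. The number $n+1$ and the asymptotic constant are optimal, and no Helly number exists for merely continuous data. On the dual side, the theorems of Carath\'eodory, Dubins and Maurey are established for the limiting subdifferential of a Lagrangian, whose multiplier sets need not be convex. Applications include a multiplier rule with $n$ terms, a nonsmooth Barvinok--Pataki rank bound, and a dimension-free one-sided law of large numbers for limiting subgradients.
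\end{abstract}

\maketitle

\begin{flushright}
{\small ``Frustra fit per plura quod potest fieri per pauciora'', \\
William of Ockham, {\it Summa Logicae}, I, 12.}
\end{flushright}

\section{Introduction} \label{Sect1}

Much of the theory of optimization under many constraints depends on one fact: in a space of dimension $n$, only few constraints can matter at the same time. For convex data this is the content of the theorems of Helly and Carath\'eodory. Smooth data inherit it through linearization. When both convexity and smoothness are missing, there seems to be no reason to expect anything of the kind. The directions along which one constraint improves then form a nonconvex cone, and such cones may meet $k$ at a time, with $k$ arbitrarily large, without sharing a ray.

The present paper shows that the reduction to few constraints survives nonetheless, with exact constants, for properties that are required at all points of a neighbourhood. The question arises from the study, undertaken by Uderzo in \cite{Uder18,Uder19}, of the set-inclusive generalized equation
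$$
  \hbox{find $x\in S$ such that}\ F(x)\subseteq C,  \leqno (\IGE)
$$
where $F:\R^n\rightrightarrows\R^m$, the set $S$ is closed and $C$ is a closed convex cone.

\begin{example}[Robust constraints as semi-infinite systems]
Suppose that the constraint $f(x,\omega)\in C$ has to be met in every scenario $\omega\in\Omega$. This is $(\IGE)$ with $F(x)=f(x,\Omega)$. It is also the system
\begin{equation} \label{in:system}
  x\in S,\qquad g_t(x)\le 0,\quad\forall t\in T,
\end{equation}
where $t=(w,\omega)$, $w$ runs over the unit vectors of the negative dual cone of $C$, and $g_t=\scal{w}{f(\cdot,\omega)}$. A subsystem with $k$ members involves at most $k$ scenarios, each tested against a single half-space.
\end{example}

In \cite{Uder18}, error bounds, tangential approximations and optimality conditions for $(\IGE)$ are derived from the metric $C$-increase property of $F$. Two issues are left unsettled there. For nonhomogeneous mappings, only a sufficient condition for that property is given. Besides, as noted at the end of that paper, the number of multipliers in the optimality conditions depends on the chosen approximation of $F$ and is not intrinsic to the problem.

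Both issues are addressed here by studying the largest rate $\rho(T;U)$ at which all the functions $g_t$ can be decreased jointly within $S$, starting from any point of an open set $U$ (Definition \ref{def:rate}). This quantity encodes the exact bound of metric $C$-increase, as well as the modulus of metric regularity of $(\ref{in:system})$. Let $\rho_k(T;U)$ be the infimum of the rates of the subsystems with at most $k$ members. The main results state that, for any closed set $S$ and any family of locally Lipschitz functions,
$$
  \rho(T;U)=\rho_{n+1}(T;U)
$$
(Theorem \ref{thm:helly}) and that, if $L$ is a common Lipschitz constant,
$$
  \rho(T;U)^2\le\rho_k(T;U)^2\le\rho(T;U)^2+\theta_kL^2
$$
(Theorem \ref{thm:dimfree}). Here the $\theta_k$ are universal constants, with $\theta_k\le 2/k$ and $k\theta_k\to 1$.

These results are accompanied by two structural facts about the limiting subdifferential $\partial$. Let $f$ be lower semicontinuous, let $g=(g_1,\dots,g_N)$ be Lipschitz, and consider the relation
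\begin{equation} \label{in:lagr}
  v\in\partial\Big(f+\sum_{i=1}^N\lambda_ig_i\Big)(\bar x).
\end{equation}
Although it is not convex in $\lambda$, its extreme solutions in a convex set lie on faces of dimension at most $n$, as if it were a system of $n$ linear equations (Theorem \ref{thm:dubins}). Furthermore, each solution $(\lambda,v)$ with $\lambda\ge\nullv$ is the mean of a random solution having at most $k$ nonzero weights, with a variance bound asymptotically equal to the one valid for linear functions (Theorem \ref{thm:maurey}).

The smooth and convex prototypes of all this are classical. See \cite{Borw81,CDLP05,John48} for semi-infinite systems, \cite{Barv95,Dubi62,Pata98} for extreme solutions of linear equations on convex sets, \cite{Pisi81} for Maurey's lemma, and \cite{ABMT20,Ivan26} for dimension-free Helly theorems about convex sets. For nonconvex nonsmooth systems, the closest works are those of Mordukhovich and Nghia \cite{MorNgh13,MorNgh14} and of P\'erez-Aros \cite{Pere19}. In \cite{MorNgh13,Pere19}, subgradients of a supremum are estimated by sums $\sum\lambda_t\partial g_t$ of separate subdifferentials, which the usual Carath\'eodory theorem shortens to $n+1$ terms. Conditions for regularity in this separated form are sufficient but not necessary (Example \ref{ex:separated}), so their failure does not single out an irregular subsystem. Exact criteria, such as those in \cite{Mord06,MorNgh14}, keep the sum inside the subdifferential, where the usual Carath\'eodory theorem does not apply. To the best of the author's knowledge, no bound on the number of terms was known in that form.

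Several of the devices employed have familiar origins. The removal of ties by a perturbation of the right-hand side comes from linear programming \cite{Char52}. Multipliers are read off from gradients of a value function, as in \cite{Clar83}. The decoupling of variables is a standard route to sum rules \cite{BorZhu05}, and the use of random sparse weights follows Maurey.

The rest of the paper is organized as follows. Section \ref{Sect2} collects the needed tools and links the metric $C$-increase property with the joint decrease rate. Section \ref{Sect3} contains the reduction theorems, examples showing their sharpness, and the resulting characterizations of metric $C$-increase and of metric regularity. Section \ref{Sect4} is devoted to optimality conditions.

\section{Analysis tools} \label{Sect2}

The Euclidean norm is denoted by $|\cdot|$, the $\ell_1$-norm by $|\cdot|_1$, and the null vector by $\nullv$. The closed ball with center $x$ and radius $r$ is $\ball{x}{r}$, while $\Uball$ and $\Usfer$ are the unit ball and the unit sphere of the space at hand. Once a reference point $\bar x$ is fixed, $U_\delta$ is the open ball with center $\bar x$ and radius $\delta$. The symbols $\conv A$, $\#A$ and $\iota_A$ stand for the convex hull, the cardinality and the indicator function of a set $A$ (the latter equals $0$ on $A$ and $+\infty$ elsewhere). Besides, $a^+=\max\{a,0\}$, and l.s.c. means lower semicontinuous.

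Throughout the paper, $S\subseteq\R^n$ is nonempty and closed, $U\subseteq\R^n$ is an open set meeting $S$, and $(g_t)_{t\in T}$ is a nonempty family of continuous real functions on $\R^n$. No structure is imposed on $T$.

\subsection{Elements of set-valued analysis}

Let $C\subsetneq\R^m$ be a closed convex cone, and set
$$
  \ndc=\{y\in\R^m:\ \scal{y}{c}\le 0,\ \forall c\in C\},\qquad W=\ndc\cap\Usfer.
$$
The mapping $F:\R^n\rightrightarrows\R^m$ is always assumed to take nonempty compact values and to be locally Lipschitz for the Hausdorff distance. Its support function
$$
  s(x,y)=\max_{z\in F(x)}\scal{y}{z}
$$
is then continuous, and $s(\cdot,y)$ is $L|y|$-Lipschitz wherever $F$ is $L$-Lipschitz. One has
$$
  \max_{z\in F(x)}\dist{z}{C}=\max_{w\in W}s(x,w)^+.
$$
Thus $(\IGE)$ is the system $(\ref{in:system})$ with $T=W$ and $g_w=s(\cdot,w)$. Neither its solution set nor its residual changes if $F$ is replaced by the mapping $\conv F:x\mapsto\conv F(x)$.

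\subsection{Metric $C$-increase and joint decrease}

\begin{definition}[Metric $C$-increase, \cite{Uder18}] \label{def:incr}
$F$ is {\it metrically $C$-increasing} around $\bar x\in S$ relative to $S$ if, for some $\alpha>1$ and $\delta>0$, to each $x\in S\cap\ball{\bar x}{\delta}$ and $r\in(0,\delta)$ there corresponds $z\in S\cap\ball{x}{r}$ with
\begin{equation} \label{in:incr}
  F(z)+\alpha r\Uball\subseteq F(x)+C+r\Uball.
\end{equation}
The supremum of such $\alpha$ is denoted by ${\rm inc}_C(F;S;\bar x)$. It is set equal to $1$ if there is no such $\alpha$.
\end{definition}

Inclusion $(\ref{in:incr})$ passes from $F$ to $\conv F$. Imposing the property on $\conv F$ is therefore the less restrictive hypothesis on problem $(\IGE)$, and this is the version considered below. It entails no convexity with respect to $x$.

\begin{definition}[Joint decrease rate] \label{def:rate}
For $\varnothing\ne I\subseteq T$, the {\it joint decrease rate} $\rho(I;U)$ is the supremum of all $a\ge 0$ with the following property: whenever $x\in S$, $r>0$ and $\ball{x}{r}\subseteq U$,
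\begin{equation} \label{in:rate}
  \exists z\in S\cap\ball{x}{r}:\quad g_t(z)\le g_t(x)-ar,\quad\forall t\in I.
\end{equation}
For an integer $k\ge 1$, one sets
$$
  \rho_k(T;U)=\inf\{\rho(I;U):\ I\subseteq T,\ 1\le\#I\le k\}.
$$
\end{definition}

\begin{remark} \label{rem:rate}
(i) Clearly $\rho(T;U)\le\rho_k(T;U)$. Since $S\cap\ball{x}{r}$ is compact, the finite intersection property shows that $(\ref{in:rate})$ holds with $a=\rho(I;U)$, and that $\rho(T;U)$ is the infimum of $\rho(I;U)$ over the finite sets $I\subseteq T$.

(ii) Given $b\in\R^I$, let ${\mathcal S}_I(b)=\{x\in S:\ g_t(x)\le b_t,\ \forall t\in I\}$. For $a>0$, the inequality $\rho(I;\R^n)\ge a$ is equivalent to the global error bound
$$
  a\,\dist{x}{{\mathcal S}_I(b)}\le\sup_{t\in I}(g_t(x)-b_t)^+,\quad\forall x\in S,\ \forall b\in\R^I.
$$
Indeed, in one direction one takes $ar$ equal to the right-hand side, and in the other one takes $b_t=g_t(x)-ar$.

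(iii) The set $\conv F(x)+C+r\Uball$ is closed and convex. Its support function equals $s(x,w)+r$ for $w\in W$, and $+\infty$ for $w\in\Usfer\setminus W$. Hence inclusion $(\ref{in:incr})$ for $\conv F$ means that $s(z,w)\le s(x,w)-(\alpha-1)r$ for all $w\in W$. It follows that
\begin{equation} \label{eq:incrate}
  \incr=1+\sup_{\delta>0}\rho(W;U_\delta).
\end{equation}
\end{remark}

\subsection{Generalized differentiation tools}

Let $f:\R^n\longrightarrow\R\cup\{+\infty\}$ be l.s.c. and finite at $\bar x$. The Fr\'echet subdifferential $\FlD f(\bar x)$ consists of all $v$ such that
$$
  f(x)\ge f(\bar x)+\scal{v}{x-\bar x}+o(|x-\bar x|).
$$
The limiting subdifferential $\partial f(\bar x)$ consists of all limits of sequences $v_\nu\in\FlD f(x_\nu)$, with $x_\nu\to\bar x$ and $f(x_\nu)\to f(\bar x)$.

\begin{remark} \label{rem:calculus}
The following known facts will be used.

(i) If $h$ is $\ell$-Lipschitz near $\bar x$, then $\partial h(\bar x)\subseteq\ell\Uball$ and $\partial(f+h)(\bar x)\subseteq\partial f(\bar x)+\partial h(\bar x)$. Equality holds in this sum rule if $h$ is $C^1$. For convex functions, $\partial$ is the subdifferential of convex analysis. The limiting subdifferential of a separable sum $\sum f_i(x_i)$ of l.s.c. functions is the product of the sets $\partial f_i(x_i)$. See \cite[8.8, 8.12, 9.13, 10.5, 10.10]{RocWet98}.

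(ii) Let $g:\R^n\longrightarrow\R^N$ be Lipschitz near $\bar x$. If $v_\nu\in\partial(f+\scal{\lambda_\nu}{g})(x_\nu)$ and $(x_\nu,f(x_\nu),\lambda_\nu,v_\nu)\to(\bar x,f(\bar x),\lambda,v)$, then $v\in\partial(f+\scal{\lambda}{g})(\bar x)$. Indeed, by (i), replacing $\lambda_\nu$ with $\lambda$ changes $v_\nu$ by $O(|\lambda_\nu-\lambda|)$, and a diagonal argument concludes.

(iii) If $v\in\FlD f(\bar x)$, there is a function $\psi$, of class $C^1$ near $\bar x$, such that $\nabla\psi(\bar x)=v$ and $f-\psi$ has a strict local minimum at $\bar x$ (see \cite[8.5]{RocWet98}).

(iv) Let $P:\R^q\longrightarrow\R$ be Lipschitz, with a minimum at $\bar c$, and let $Z\subseteq\R^q$ be Lebesgue null. Then $\nullv$ lies in the convex hull of the limits of gradients $\nabla P(c_\nu)$, taken at differentiability points $c_\nu\notin Z$ with $c_\nu\to\bar c$ (see \cite[Proposition 2.3.2, Theorem 2.5.1]{Clar83}).
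\end{remark}

The next formula is a version of the coderivative criterion for metric regularity (see \cite{Mord06,RocWet98}). A short proof is included, as it is needed on a fixed open set.

\begin{proposition}[Dual formula for finite systems] \label{pro:dual}
Let $I$ be finite and let $g=(g_i)_{i\in I}$ be locally Lipschitz on $U$. Then
$$
  \rho(I;U)=\inf\{|v|:\ v\in\partial(\iota_S+\scal{\lambda}{g})(x),\ x\in S\cap U,\ \lambda\in\R^I_+,\ |\lambda|_1=1\}.
$$
\end{proposition}

\begin{proof}
Let $a$ denote the right-hand side. Take $x$ and $\lambda$ as in the formula and $v\in\FlD(\iota_S+\scal{\lambda}{g})(x)$. By $(\ref{in:rate})$, one has $-\rho(I;U)r\ge-|v|r+o(r)$ as $r\downarrow0$, so $|v|\ge\rho(I;U)$. This inequality extends to limiting subgradients, whence $a\ge\rho(I;U)$.

Conversely, take $0<a'<a$, $x\in S$ and $\ball{x}{r}\subseteq U$. For $\epsilon>0$ put
$$
  G_\epsilon(z)=\epsilon\log\sum_{i\in I}\exp\frac{g_i(z)-g_i(x)}{\epsilon},
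$$
and let $z_\epsilon$ minimize $G_\epsilon(z)+a'\sqrt{\epsilon^2+|z-x|^2}$ over $S\cap\ball{x}{r}$. The function $G_\epsilon$ is a smooth function of the Lipschitz mapping $g$. Thus, for some $\lambda\in\R^I_+$ with $|\lambda|_1=1$,
$$
  G_\epsilon(z)-G_\epsilon(z_\epsilon)=\scal{\lambda}{g(z)-g(z_\epsilon)}+o(|z-z_\epsilon|).
$$
If $|z_\epsilon-x|<r$, then $\FlD(\iota_S+\scal{\lambda}{g})(z_\epsilon)$ would contain a vector of norm at most $a'$, against the definition of $a$. So $|z_\epsilon-x|=r$, and comparison with the point $x$ gives
$$
  \max_{i\in I}[g_i(z_\epsilon)-g_i(x)]\le G_\epsilon(z_\epsilon)\le\epsilon(\log\#I+a')-a'r.
$$
Any cluster point of $z_\epsilon$, as $\epsilon\downarrow0$, satisfies $(\ref{in:rate})$ with the constant $a'$.
\end{proof}

By homogeneity, if $x\in S\cap U$ and $\mu\in\R^I_+$ has at most $k$ nonzero entries, then
\begin{equation} \label{in:lowerbound}
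  |v|\ge\rho_k(T;U)\,|\mu|_1,\quad\forall v\in\partial(\iota_S+\scal{\mu}{g})(x).
\end{equation}

\begin{example}[The sum cannot be separated] \label{ex:separated}
Let $S=U=\R$, $g_1(x)=-|x|$ and $g_2(x)=-2|x|$. Moving away from the origin decreases both functions, and the joint rate is $1$. Nevertheless, $0\in\frac23\partial g_1(0)+\frac13\partial g_2(0)$.
\end{example}

\section{Reduction to small subsystems} \label{Sect3}

In this section, $f:\R^n\longrightarrow\R\cup\{+\infty\}$ denotes an arbitrary l.s.c. function, finite at $\bar x$.

\subsection{Exact reduction}

The classical reduction theorems come from the linear dependence of $n+1$ vectors in $\R^n$. The following statement takes its place.

\begin{proposition}[Dependence of $n+1$ Lipschitz functions] \label{pro:dependence}
Let $h:\R^n\longrightarrow\R^{n+1}$ be Lipschitz near $\bar x$ and let $v\in\partial f(\bar x)$. Then $\nullv\in\conv M$, where
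$$
  M=\{u\in\R^{n+1}:\ |u|=1,\ v\in\partial(f+\scal{u}{h})(\bar x)\}.
$$
\end{proposition}

\begin{proof}
Suppose first that $v\in\FlD f(\bar x)$. Subtract from $f$ the function $\psi$ of Remark \ref{rem:calculus}(iii). Without changing $M$, one can thus assume that $v=\nullv$ and that $\bar x$ is the only minimizer of $f$ on a closed ball $D$, centered at $\bar x$, on which $h$ is Lipschitz. Define
$$
  P(c)=\min_{x\in D}\big[f(x)+|h(x)-c|\big],\qquad c\in\R^{n+1}.
$$
This function is $1$-Lipschitz and attains its minimum $f(\bar x)$ at $\bar c=h(\bar x)$. The set $h(D)$ is Lebesgue null in $\R^{n+1}$. By Remark \ref{rem:calculus}(iv), it suffices to show that $u\in M$ whenever $c_\nu\to\bar c$, $c_\nu\notin h(D)$ and $\nabla P(c_\nu)\to-u$.

Let $x_\nu$ realize the minimum defining $P(c_\nu)$. Since $f(\bar x)\le f(x_\nu)\le P(c_\nu)\to f(\bar x)$, one has $f(x_\nu)\to f(\bar x)$. Lower semicontinuity and the uniqueness of the minimizer then give $x_\nu\to\bar x$. Set
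$$
  u_\nu=\frac{h(x_\nu)-c_\nu}{|h(x_\nu)-c_\nu|}.
$$
The function $c\mapsto f(x_\nu)+|h(x_\nu)-c|$ majorizes $P$ and agrees with it at $c_\nu$. Hence $\nabla P(c_\nu)=-u_\nu$, so $u_\nu\to u$ and $|u|=1$. As $h$ is Lipschitz,
$$
  |h(x)-c_\nu|=|h(x_\nu)-c_\nu|+\scal{u_\nu}{h(x)-h(x_\nu)}+o(|x-x_\nu|).
$$
For large $\nu$ the point $x_\nu$ is interior to $D$, so its minimality yields $\nullv\in\FlD(f+\scal{u_\nu}{h})(x_\nu)$. Remark \ref{rem:calculus}(ii) now gives $u\in M$.

In the general case, take $v_\nu\in\FlD f(x_\nu)$ with $(x_\nu,f(x_\nu),v_\nu)\to(\bar x,f(\bar x),v)$. By the first part, $\nullv$ is a convex combination of $n+2$ unit vectors $u_\nu^j$ such that $v_\nu\in\partial(f+\scal{u^j_\nu}{h})(x_\nu)$. Along a subsequence, these vectors and their coefficients converge. The limit vectors belong to $M$, again by Remark \ref{rem:calculus}(ii).
\end{proof}

For a closed convex set $K$, let ${\rm sk}_nK$ denote the union of its faces of dimension at most $n$. For instance, ${\rm sk}_n\R^N_+$ consists of the nonnegative vectors with at most $n$ nonzero entries.

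\begin{theorem}[Carath\'eodory--Dubins theorem for limiting subgradients] \label{thm:dubins}
Let $g:\R^n\longrightarrow\R^N$ be Lipschitz near $\bar x$, let $K\subseteq\R^N$ be closed and convex, and let $v\in\R^n$. Suppose that the set
$$
  \Lambda=\{\lambda\in K:\ v\in\partial(f+\scal{\lambda}{g})(\bar x)\}
$$
is nonempty. Then:

(i) if $K$ contains no line, $\Lambda\cap{\rm sk}_nK\ne\varnothing$;

(ii) if $\Lambda$ is bounded, $\conv\Lambda=\conv(\Lambda\cap{\rm sk}_nK)$.
\end{theorem}

\begin{proof}
The set $\Lambda$ is closed by Remark \ref{rem:calculus}(ii). Let $\lambda\in\Lambda\setminus{\rm sk}_nK$. The face of $K$ having $\lambda$ in its relative interior has dimension at least $n+1$. So there is an injective linear mapping $A:\R^{n+1}\longrightarrow\R^N$ with $\lambda+A\Uball\subseteq K$. Proposition \ref{pro:dependence}, applied to $f+\scal{\lambda}{g}$ and $h=A^\top g$, shows that $\lambda$ is a convex combination of points of $\Lambda\cap(\lambda+A\Usfer)$. Therefore
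\begin{equation} \label{in:notextreme}
  \lambda\in\conv(\Lambda\setminus\{\lambda\}),\quad\forall\lambda\in\Lambda\setminus{\rm sk}_nK.
\end{equation}

(i) The recession cone of $K$ is pointed, so some linear functional has compact sublevel sets in $K$. Among its minimizers over $\Lambda$, choose one of maximal Euclidean norm. This point is not a convex combination of other points of $\Lambda$. By $(\ref{in:notextreme})$, it lies in ${\rm sk}_nK$.

(ii) The compact convex set $\conv\Lambda$ is the convex hull of its extreme points. These belong to $\Lambda$ and, by $(\ref{in:notextreme})$, to ${\rm sk}_nK$.
\end{proof}

\begin{example}[A nonconvex multiplier set]
Let $n=1$, $f=0$, $g(x)=(|x|,x)$, $\bar x=v=0$ and $K=\R^2$. Then
$$
  \Lambda=\{\lambda:\ |\lambda_2|\le\lambda_1\}\cup\{\lambda:\ |\lambda_2|=-\lambda_1\}.
$$
Thus, in contrast with the setting of \cite{Dubi62}, $\Lambda$ need not be an affine section of $K$, nor a convex set.
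\end{example}

The first main result can now be stated.

\begin{theorem}[Helly theorem for the joint decrease rate] \label{thm:helly}
Suppose that each $g_t$ is locally Lipschitz on $U$. Then
\begin{equation} \label{eq:helly}
  \rho(T;U)=\rho_{n+1}(T;U).
\end{equation}
If this number is positive, it also equals $\rho_n(T;U)$.
\end{theorem}

\begin{proof}
By Remark \ref{rem:rate}(i), equality $(\ref{eq:helly})$ follows once it is shown that $\rho(I;U)\ge a$ for every finite $I\subseteq T$ and every $a$ with $0<a<\rho_{n+1}(T;U)$. Fix $x\in S$ and $r>0$ with $\ball{x}{r}\subseteq U$, and put $D=S\cap\ball{x}{r}$.

Given distinct indices $i_0,\dots,i_{n+1}\in I$, the image of $D$ under the Lipschitz mapping
$$
  z\mapsto\big(g_{i_l}(z)-g_{i_0}(z)\big)_{l=1,\dots,n+1}
$$
is Lebesgue null in $\R^{n+1}$. Its preimage under the linear surjection $c\mapsto(c_{i_l}-c_{i_0})_{l}$ is null in $\R^I$. There are finitely many choices of indices. Hence almost every $c\in\R^I$ has the following property: at no point $z\in D$ do $n+2$ of the numbers $g_i(z)-c_i$ coincide.

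Given $\epsilon>0$, choose such a $c$ with $|c_i-g_i(x)|\le\epsilon$ for all $i\in I$. Set $G=\max_{i\in I}(g_i-c_i)$, and let $z_\epsilon$ minimize $G(z)+a|z-x|$ over $D$.

Suppose that $|z_\epsilon-x|<r$. The set $J$ of the indices realizing the maximum $G(z_\epsilon)$ has at most $n+1$ elements. For small $\sigma>0$, the ball $\ball{z_\epsilon}{\sigma}$ is contained in $\ball{x}{r}$, and $G=\max_{i\in J}(g_i-c_i)$ on it. Since $\rho(J;U)>a$, there is $z\in S\cap\ball{z_\epsilon}{\sigma}$ with $G(z)<G(z_\epsilon)-a\sigma$. This contradicts the minimality of $z_\epsilon$.

Consequently $|z_\epsilon-x|=r$, so $G(z_\epsilon)\le G(x)-ar\le\epsilon-ar$. This gives
$$
  g_i(z_\epsilon)\le g_i(x)-ar+2\epsilon,\quad\forall i\in I.
$$
A cluster point of $z_\epsilon$, as $\epsilon\downarrow0$, satisfies $(\ref{in:rate})$, and $(\ref{eq:helly})$ is proved.

Now let $\rho(T;U)>0$. Take a finite set $I$ and $x$, $\lambda$, $v$ as in Proposition \ref{pro:dual}. The set
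$$
  \Lambda=\{\mu\in\R^I_+:\ v\in\partial(\iota_S+\scal{\mu}{g})(x)\}
$$
is bounded, because $(\ref{in:lowerbound})$ gives $\rho(T;U)|\mu|_1\le|v|$ on it. By Theorem \ref{thm:dubins}(ii), $\lambda$ is a convex combination of elements of $\Lambda$ with at most $n$ nonzero entries. One of them has $\ell_1$-norm at least $1$, so $|v|\ge\rho_n(T;U)$ by $(\ref{in:lowerbound})$. Hence $\rho(I;U)\ge\rho_n(T;U)$ for every finite $I$, which completes the proof.
\end{proof}

\begin{remark} \label{rem:holder}
In the proof of $(\ref{eq:helly})$, Lipschitz continuity serves only to make certain images null. Suppose instead that each $g_t$ is locally $\beta$-H\"older and that $S\cap U$ has zero $\beta k$-dimensional Hausdorff measure. Then $\beta$-H\"older images of $D$ are null in $\R^k$, and the same proof gives $\rho(T;U)=\rho_k(T;U)$. In particular, every integer $k>n/\beta$ is admissible.
\end{remark}

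Some quantitative continuity is indispensable, so Theorem \ref{thm:helly} is not of a topological nature. The example below is a metric variant of the dimension-raising open mappings that go back to Kolmogorov \cite{Kolm37}.

\begin{example}[No Helly number for continuous data] \label{ex:continuous}
For every $k\ge1$ there exist a compact set $S\subseteq\R^3$, an open set $U$ and $k+1$ continuous functions such that $\rho_k(T;U)>0=\rho(T;U)$.

Let $Q$ be the closed unit ball of the hyperplane $\{b\in\R^{k+1}:\ \sum b_i=0\}$. Let $\mathcal X$ be the set of all $\Phi:Q\rightrightarrows\R^3$ with nonempty compact values which are $1$-Lipschitz for the Hausdorff distance. With the uniform distance, $\mathcal X$ is complete. For $\epsilon>0$, let ${\mathcal O}_\epsilon$ consist of those $\Phi$ such that $\Phi(b)\cap\Phi(b')=\varnothing$ whenever $|b-b'|\ge\epsilon$. By compactness, ${\mathcal O}_\epsilon$ is open. It will be shown that it is dense.

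Since $\kappa\Phi\to\Phi$ as $\kappa\uparrow1$, it suffices to approximate a mapping $\Phi$ which is $\kappa$-Lipschitz, with $\kappa<1$. Take $0<R<\epsilon/6$ and $\eta=(1-\kappa)R/3$. By slightly moving the points of a fine net in the graph of $\Phi$, one finds finitely many pairs $(b_p,x_p)\in Q\times\R^3$ such that:
\begin{itemize}
\item $\dist{x_p}{\Phi(b_p)}\le\eta$ for each $p$;
\item whenever $x\in\Phi(b)$, some $p$ satisfies $|b-b_p|\le\eta$ and $|x-x_p|\le\eta$;
\item any four or fewer of the points $x_p$ are affinely independent.
\end{itemize}
Let $\Sigma_p$ be the union of the segments $[x_p,x_q]$ with $|b_q-b_p|\le2R$, including $q=p$. Define
$$
  \Psi_p(b)=\Sigma_p\cap\ball{x_p}{R-|b-b_p|},\qquad\Psi(b)=\bigcup_p\Psi_p(b),
$$
where balls of negative radius are empty. By the first two properties, $\Psi$ has nonempty values and lies within distance $2R$ of $\Phi$. By the third, two of the segments can meet only if they share an endpoint. So $\Psi(b)\cap\Psi(b')\ne\varnothing$ implies $|b-b'|\le6R<\epsilon$.

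It remains to check that $\Psi$ is $1$-Lipschitz. As $Q$ is convex, it suffices to consider $|b-b'|\le R-\eta$. Let $x\in\Psi_p(b)$. If $|b'-b_p|\le R$, sliding $x$ towards $x_p$ shows that $\dist{x}{\Psi_p(b')}\le|b-b'|$. Otherwise, take $b''\in[b,b']$ with $|b''-b_p|=R$. Then $|x-x_p|\le|b-b''|$. Since $\dist{x_p}{\Phi(b'')}\le\eta+\kappa R$, there is $q$ with
$$
  |b_q-b''|\le\eta,\qquad|x_q-x_p|\le2\eta+\kappa R=R-\eta.
$$
Thus $x_p\in\Psi_q(b'')$ and $|b'-b_q|\le R$. The first case gives $\dist{x_p}{\Psi(b')}\le|b''-b'|$, and hence $\dist{x}{\Psi(b')}\le|b-b'|$. So $\Psi\in{\mathcal O}_\epsilon$, and density follows by letting $R\downarrow0$.

By Baire's theorem, some $\Phi\in\mathcal X$ has pairwise disjoint values. Let $S$ be the union of these values and let $g=\Phi^{-1}:S\longrightarrow Q$. The graph of $g$ is compact, so $S$ is compact and $g$ is continuous. Extend $g$ continuously to $\R^3$, pick $\bar x\in\Phi(\nullv)$, and set $U=\{x\in U_{1/2}:\ |g(x)|<1/2\}$.

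The $k+1$ components of $g$ add up to zero on $S$, so $\rho(T;U)=0$. On the other hand, let $d_j\in Q$ be the unit vector whose entries, except the $j$th, equal $-1/\sqrt{k(k+1)}$. If $x\in S$ and $\ball{x}{r}\subseteq U$, then $g(x)+rd_j\in Q$. As $\Phi$ is $1$-Lipschitz, there is $z\in S\cap\ball{x}{r}$ with $g(z)=g(x)+rd_j$. Therefore $\rho_k(T;U)\ge1/\sqrt{k(k+1)}$.
\end{example}

\subsection{Dimension-free reduction}

For smooth functions, Maurey's method samples a few gradients and adds them. This is not possible here, because a sum of limiting subgradients need not be a subgradient of the sum. Instead, the Lagrangian will be modified in several random steps, and a subgradient will be carried along as a martingale. One step is provided by the following refinement of the sum rule.

\begin{proposition}[Sum rule with a variance bound] \label{pro:splitting}
Let $h_1,\dots,h_N$ be Lipschitz near $\bar x$ and let $p_1,\dots,p_N>0$ add up to $1$. Suppose that:

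(i) $h_i-h_j$ is $L_{ij}$-Lipschitz near $\bar x$, for $i<j$;

(ii) $v\in\partial(f+\sum_ip_ih_i)(\bar x)$.

\noindent Then there exist $v_i\in\partial(f+h_i)(\bar x)$ such that
$$
  \sum_ip_iv_i=v\qquad\hbox{and}\qquad\sum_ip_i|v_i-v|^2\le\sum_{i<j}p_ip_jL_{ij}^2.
$$
\end{proposition}

\begin{proof}
Put $f_i=f+h_i$ and $\bar f=f+\sum_ip_ih_i$, and consider
$$
  \Theta(x_1,\dots,x_N)=\sum_ip_if_i(x_i)+\sum_{i<j}p_ip_jL_{ij}|x_i-x_j|.
$$
In view of the identity
$$
  \sum_ip_if_i(x_i)=\sum_ip_i\bar f(x_i)+\sum_{i<j}p_ip_j\big[(h_i-h_j)(x_i)-(h_i-h_j)(x_j)\big],
$$
one has $\Theta(x_1,\dots,x_N)\ge\sum_ip_i\bar f(x_i)$ near $(\bar x,\dots,\bar x)$, with equality on the diagonal. Hence, if $x$ is near $\bar x$ and $v'\in\FlD\bar f(x)$, then $(p_iv')_i\in\FlD\Theta(x,\dots,x)$. Passing to the limit, one obtains $(p_iv)_i\in\partial\Theta(\bar x,\dots,\bar x)$.

The first sum in $\Theta$ is separable, and the second is convex and Lipschitz. By Remark \ref{rem:calculus}(i), there exist $v_i\in\partial f_i(\bar x)$ and vectors $w_{ij}=-w_{ji}$, with $|w_{ij}|\le L_{ij}$ for $i<j$, such that
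$$
  v_i-v=\sum_{j\ne i}p_jw_{ij},\quad\forall i.
$$
Antisymmetry gives $\sum_ip_iv_i=v$. Consequently, the number $V=\sum_ip_i|v_i-v|^2$ equals $\sum_{i<j}p_ip_j|v_i-v_j|^2$. By the Cauchy--Schwarz inequality,
\begin{align*}
  V&=\sum_{i\ne j}p_ip_j\scal{v_i-v}{w_{ij}}=\sum_{i<j}p_ip_j\scal{v_i-v_j}{w_{ij}}\\
   &\le V^{1/2}\Big(\sum_{i<j}p_ip_jL_{ij}^2\Big)^{1/2}.
\end{align*}
The estimate follows.
\end{proof}

Define positive numbers $\theta_k$ by
$$
  \theta_1=2,\qquad\theta_k+\theta_k^2=\theta_{k-1}\quad(k\ge2).
$$
For $k\ge2$ one has $\frac1k+\frac1{k^2}\le\frac1{k-1}$ and $\frac2k+\frac4{k^2}\ge\frac2{k-1}$, so $1/k\le\theta_k\le2/k$ by induction. Since $1/\theta_k-1/\theta_{k-1}=1/(1+\theta_k)\to1$, it follows that $k\theta_k\to1$.

\begin{theorem}[Maurey lemma for limiting subgradients] \label{thm:maurey}
Let the components of $g:\R^n\longrightarrow\R^N$ be $L$-Lipschitz near $\bar x$. Let $\lambda\in\R^N_+$ and $v\in\partial(f+\scal{\lambda}{g})(\bar x)$. Then, for every $k\ge1$, there is a random pair $(\mu,w)\in\R^N_+\times\R^n$, taking finitely many values, such that:

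(i) $\mu$ has at most $k$ nonzero entries and $w\in\partial(f+\scal{\mu}{g})(\bar x)$;

(ii) $\E\mu=\lambda$ and $\E w=v$;

(iii) $\E|w-v|^2\le\theta_kL^2|\lambda|_1^2$.
\end{theorem}

\begin{proof}
The proof is by induction on $N$, for all $f$ and $k$ at once. If $N\le k$, take $(\mu,w)=(\lambda,v)$. Null entries of $\lambda$ can be discarded, so assume that $N>k$ and that all $\lambda_i$ are positive. Put $\sigma=|\lambda|_1$.

If $k=1$, apply Proposition \ref{pro:splitting} with $p_i=\lambda_i/\sigma$, $h_i=\sigma g_i$ and $L_{ij}=2\sigma L$. Let $(\mu,w)=(\sigma e_i,v_i)$ with probability $p_i$, where $e_i$ is the $i$th coordinate vector. Since $\sum_{i<j}p_ip_j\le1/2$, all the assertions hold.

Let $k\ge2$. One can assume that $a=\lambda_N$ is the smallest entry of $\lambda$. Set $b=\theta_k\sigma$. Then $a<\sigma/k\le b$, so $p=a/b\in(0,1)$. The last weight is now rounded to $b$ with probability $p$, and to $0$ otherwise. Namely, put $f_0=f+\sum_{i<N}\lambda_ig_i$ and apply Proposition \ref{pro:splitting} to $f_0$, with $h_1=bg_N$ and $h_2=0$. This gives
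$$
  v_1\in\partial(f_0+bg_N)(\bar x),\qquad v_2\in\partial f_0(\bar x),\qquad pv_1+(1-p)v_2=v,
$$
and
$$
  p|v_1-v|^2+(1-p)|v_2-v|^2\le p(1-p)b^2L^2\le abL^2.
$$
With probability $p$, set $\mu_N=b$ and apply the induction hypothesis to $f+bg_N$, $(\lambda_i)_{i<N}$, $v_1$ and $k-1$. With probability $1-p$, set $\mu_N=0$ and apply it to $f$, $(\lambda_i)_{i<N}$, $v_2$ and $k$. The resulting pair satisfies (i) and (ii). The variances of the two stages add up, so
$$
  \E|w-v|^2\le L^2\big[ab+(p\theta_{k-1}+(1-p)\theta_k)(\sigma-a)^2\big].
$$
Here $p\theta_{k-1}+(1-p)\theta_k=\theta_k+p\theta_k^2=\theta_k(1+a/\sigma)$, while $(1+a/\sigma)(\sigma-a)\le\sigma$. The term in square brackets is therefore at most $\theta_k[a\sigma+\sigma(\sigma-a)]=\theta_k\sigma^2$.
\end{proof}

The second main result follows.

\begin{theorem}[Dimension-free Helly theorem] \label{thm:dimfree}
Suppose that each $g_t$ is $L$-Lipschitz on $U$. Then, for every $k\ge1$,
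$$
  \rho(T;U)^2\le\rho_k(T;U)^2\le\rho(T;U)^2+\theta_kL^2.
$$
\end{theorem}

\begin{proof}
Only the second inequality needs a proof. Take a finite $I\subseteq T$ and $x$, $\lambda$, $v$ as in Proposition \ref{pro:dual}. Let $(\mu,w)$ be given by Theorem \ref{thm:maurey}, applied at $x$ with $f=\iota_S$. One has $\E|\mu|_1=1$, and hence $\E|\mu|_1^2\ge1$. By $(\ref{in:lowerbound})$,
$$
  \rho_k(T;U)^2\le\rho_k(T;U)^2\,\E|\mu|_1^2\le\E|w|^2\le|v|^2+\theta_kL^2.
$$
It remains to take the infimum over $x$, $\lambda$, $v$ and $I$.
\end{proof}

\begin{example}[Sharpness] \label{ex:sharp}
Let $a_0,\dots,a_n$ be the vertices of a regular simplex inscribed in the unit sphere of $\R^n$, so that $\scal{a_i}{a_j}=-1/n$ for $i\ne j$. Take $g_i=\scal{a_i}{\cdot}$ and $S=U=\R^n$. By Proposition \ref{pro:dual},
$$
  \rho(T;U)=0,\qquad\rho_k(T;U)^2=\frac{n+1-k}{kn}\quad(1\le k\le n+1).
$$
So $n+1$ cannot be lowered in $(\ref{eq:helly})$. Letting $n\to\infty$, one sees that no number smaller than $1/k$ can replace $\theta_k$ in Theorem \ref{thm:dimfree}. Thus $\theta_k$ is asymptotically optimal. Whether $1/k$ itself is admissible for every $k$ is not decided here.
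\end{example}

\subsection{Metric $C$-increase and metric regularity}

By $(\ref{eq:incrate})$ and Theorem \ref{thm:helly}, the metric $C$-increase of $\conv F$ can be tested, with uniform constants, on inclusions into polyhedra defined by $n+1$ half-spaces with normals in $\ndc$. This leads to an exact pointbased criterion.

Fix $\bar x\in S$. Given a locally Lipschitz function $\psi$ and $Y=(y_1,\dots,y_k)\in(\ndc)^k$, let ${\mathcal D}(\psi,Y)$ be the set of all limits of sequences
$$
  v_\nu\in\partial\Big(\psi+\iota_S+\sum_{i=1}^ks(\cdot,y_i^\nu)\Big)(x_\nu),
$$
where $x_\nu\to\bar x$ in $S$ and $y_i^\nu\to y_i$ in $\ndc$. Set
$$
  \gamma_k=\inf\Big\{|v|:\ v\in{\mathcal D}(0,Y),\ Y\in(\ndc)^k,\ \sum_{i=1}^k|y_i|=1\Big\}.
$$

\begin{corollary}[Exact bound of metric $C$-increase] \label{cor:incr}
Let $F$ be $L$-Lipschitz near $\bar x\in S$. Then
$$
  \incr=1+\gamma_{n+1}.
$$
In particular, $\conv F$ is metrically $C$-increasing around $\bar x$ relative to $S$ if and only if no nonzero $Y\in(\ndc)^{n+1}$ satisfies $\nullv\in{\mathcal D}(0,Y)$. In that case $\gamma_{n+1}=\gamma_n$. In any case,
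$$
  \gamma_k^2-\theta_kL^2\le\big(\incr-1\big)^2\le\gamma_k^2,\quad\forall k\ge1.
$$
\end{corollary}

\begin{proof}
Write $y_i=\lambda_iw_i$, with $\lambda_i\ge0$ and $w_i\in W$. Proposition \ref{pro:dual} shows that $\rho_k(W;U_\delta)$ is the infimum of $|v|$ over all $v\in\partial(\iota_S+\sum_{i\le k}s(\cdot,y_i))(x)$, with $x\in S\cap U_\delta$, $y_i\in\ndc$ and $\sum|y_i|=1$. For small $\delta$, this rate does not exceed $L$. By compactness, it increases to $\gamma_k$ as $\delta\downarrow0$, and the infimum defining $\gamma_k$ is attained. All the assertions now follow from $(\ref{eq:incrate})$ and Theorems \ref{thm:helly} and \ref{thm:dimfree}.
\end{proof}

Next, let $\bar x$ solve the system $(\ref{in:system})$. For $I\subseteq T$, the modulus of metric regularity $\reg I$ is the infimum of all $\kappa>0$ for which there is $\delta>0$ such that
\begin{equation} \label{in:metreg}
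  \dist{x}{{\mathcal S}_I(b)}\le\kappa\sup_{t\in I}(g_t(x)-b_t)^+
\end{equation}
whenever $x\in S\cap\ball{\bar x}{\delta}$ and $\sup_t|b_t|\le\delta$. The subsystem indexed by $I$ is metrically regular at $\bar x$ if $\reg I<+\infty$.

\begin{corollary}[Helly theorem for metric regularity] \label{cor:metreg}
Suppose that all $g_t$ are $L$-Lipschitz on a common neighbourhood of $\bar x\in S$ and that $\sup_tg_t(\bar x)=0$. Put $T_\epsilon=\{t\in T:\ g_t(\bar x)>-\epsilon\}$. Then
$$
  \frac1{\reg T}=\sup_{\epsilon>0}\rho_{n+1}(T_\epsilon;U_\epsilon).
$$
If, in particular, $T$ is finite, then
$$
  \reg T=\max\{\reg I:\ I\subseteq T,\ 1\le\#I\le n+1\}.
$$
Thus a finite Lipschitz system is metrically regular at $\bar x$ if and only if all its subsystems of at most $n+1$ inequalities are.
\end{corollary}

\begin{proof}
The rates involved increase as $\epsilon$ decreases, so only small $\epsilon$ matter. By Theorem \ref{thm:helly}, the first formula amounts to
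\begin{equation} \label{eq:regrate}
  1/\reg T=\sup_{\epsilon>0}\rho(T_\epsilon;U_\epsilon).
\end{equation}

Suppose that $a=\rho(T_\epsilon;U_\epsilon)>0$. For $x$ and $b$ as in $(\ref{in:metreg})$, the residual $e=\sup_t(g_t(x)-b_t)^+$ is at most $(L+1)\delta$. If $e>0$ and $\delta$ is small, $(\ref{in:rate})$ provides $z\in S\cap\ball{x}{e/a}$ with $g_t(z)\le b_t$ for $t\in T_\epsilon$. For the other indices, $g_t(z)\le-\epsilon+L(\delta+e/a)\le-\delta\le b_t$. So $\reg T\le1/a$.

Conversely, let $(\ref{in:metreg})$ hold for $I=T$, and take $\epsilon$ with $\epsilon(1+L+1/\kappa)\le\delta$. Given $x\in S$ and $\ball{x}{r}\subseteq U_\epsilon$, set $b_t=g_t(x)-r/\kappa$ for $t\in T_\epsilon$, and $b_t=\delta$ otherwise. Then $\sup_t|b_t|\le\delta$ and the residual equals $r/\kappa$. The closed set ${\mathcal S}_T(b)$ therefore meets $\ball{x}{r}$, which shows that $\rho(T_\epsilon;U_\epsilon)\ge1/\kappa$. This proves $(\ref{eq:regrate})$.

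If $T$ is finite, $T_\epsilon$ is the set of active indices for small $\epsilon$. Subsystems without active indices have modulus $0$. Apply $(\ref{eq:regrate})$ to the other subsystems, and interchange the monotone limit in $\epsilon$ with the finite minimum defining $\rho_{n+1}$. This gives the second formula.
\end{proof}

\section{Applications to constrained optimization} \label{Sect4}

Let $\varphi:\R^n\longrightarrow\R$ be locally Lipschitz, and consider the problem
$$
  \min_{x\in S}\varphi(x)\quad\hbox{ subject to }\quad F(x)\subseteq C. \leqno({\rm P})
$$
In the next rule no approximation of $F$ has to be chosen, the Lagrangian is not split into its terms, and the number of multipliers is the number of variables.

\begin{theorem}[Multiplier rule with $n$ terms] \label{thm:multrule}
Let $\bar x$ be a local solution to $({\rm P})$, and let $\varphi$ be $\ell$-Lipschitz near $\bar x$. Then there exist $\tau\ge0$ and $Y=(y_1,\dots,y_n)\in(\ndc)^n$ such that:

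(i) $\tau+\sum_i|y_i|=1$, and $s(\bar x,y_i)=0$ for $i=1,\dots,n$;

(ii) $\nullv\in{\mathcal D}(\tau\varphi,Y)$;

(iii) $\big(\incr-1\big)\sum_i|y_i|\le\tau\ell$.

\noindent In particular, $\tau>0$ if $\conv F$ is metrically $C$-increasing around $\bar x$ relative to $S$.
\end{theorem}

\begin{proof}
Let $\bar x$ be optimal within $\ball{\bar x}{\delta}$, and let $(w_j)_j$ be a dense sequence in $W$. Let $x_\nu$ minimize
$$
  \varphi(x)+|x-\bar x|^2+\nu\sum_{j=1}^\nu\big(s(x,w_j)^+\big)^2
$$
over $S\cap\ball{\bar x}{\delta}$. The minimum is at most $\varphi(\bar x)$. Hence every cluster point $x_*$ of $(x_\nu)_\nu$ is feasible and satisfies $\varphi(x_*)+|x_*-\bar x|^2\le\varphi(\bar x)$. It follows that $x_\nu\to\bar x$.

Put $J_\nu=\{j\le\nu:\ s(x_\nu,w_j)>0\}$. The penalty term is a $C^1$ function of finitely many Lipschitz functions. For large $\nu$, minimality therefore gives
$$
  -2(x_\nu-\bar x)\in\FlD\Big(\varphi+\iota_S+\sum_{j\in J_\nu}\lambda_js(\cdot,w_j)\Big)(x_\nu),
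$$
with $\lambda_j=2\nu s(x_\nu,w_j)$. By Theorem \ref{thm:dubins}(i), applied with $K=\R^{J_\nu}_+$, the same inclusion holds for $\partial$ and for nonnegative weights $\mu_j$, at most $n$ of which are nonzero.

Set $\tau_\nu=1/(1+|\mu|_1)$. List the nonzero vectors $\tau_\nu\mu_jw_j$, completed by null vectors, as $y_1^\nu,\dots,y_n^\nu$. Then $\tau_\nu+\sum_i|y_i^\nu|=1$, $s(x_\nu,y_i^\nu)\ge0$, and
$$
  -2\tau_\nu(x_\nu-\bar x)\in\partial\Big(\tau_\nu\varphi+\iota_S+\sum_{i=1}^ns(\cdot,y_i^\nu)\Big)(x_\nu).
$$
Along a subsequence, $\tau_\nu\to\tau$ and $y_i^\nu\to y_i$. Continuity gives $s(\bar x,y_i)\ge0$, and feasibility gives the reverse inequality. This proves (i).

By the sum rule, replacing $\tau_\nu\varphi$ with $\tau\varphi$ changes the above subgradient by at most $\ell|\tau_\nu-\tau|$, whence (ii). Similarly, removing $\tau_\nu\varphi$ changes it by at most $\ell\tau_\nu$. So $(\ref{in:lowerbound})$ yields $\rho(W;U_{\delta'})\sum_i|y_i|\le\tau\ell$ for every $\delta'>0$, and (iii) follows from $(\ref{eq:incrate})$.
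\end{proof}

\begin{example}[$n$ multipliers may be needed]
Let $m=n$, $S=\R^n$, $C=-\R^n_+$, $\varphi(x)=-\sum_jx_j$ and
$$
  F(x)=\Big\{x_je_j-\sum_{l\ne j}e_l:\ j=1,\dots,n\Big\}.
$$
The feasible region is $-\R^n_+$, and $\bar x=\nullv$ is optimal. For $y\in\ndc=\R^n_+$, the equality $s(\nullv,y)=0$ forces $y$ to be a multiple of some $e_j$. If $y\ne\nullv$, only the $j$th point of $F(x)$ realizes the maximum defining $s$ near $(\nullv,y)$. Thus (ii) reads $\sum_iy_i=\tau(1,\dots,1)$. By (i), this requires $\tau>0$ and $n$ nonzero vectors.
\end{example}

\begin{remark}
Suppose, as in \cite[Section 4]{Uder18}, that $F$ has a strict prederivative at $\bar x$ generated by a compact convex set $\mathcal G$ of linear mappings. This means that, for every $\epsilon>0$ and all $x,x'$ near $\bar x$,
$$
  F(x')\subseteq F(x)+\{A(x'-x):\ A\in{\mathcal G}\}+\epsilon|x'-x|\Uball.
$$
Near $\bar x$, the subgradients of $s(\cdot,y)$ then lie in $\{A^\top y:\ A\in{\mathcal G}\}+\epsilon|y|\Uball$. So (ii) and the sum rule give
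$$
  \nullv\in\tau\partial\varphi(\bar x)+\partial\iota_S(\bar x)+\sum_{i=1}^nA_i^\top y_i
$$
for some $A_i\in\mathcal G$. This is a rule of the kind obtained in \cite{Uder18}, with $n$ terms whatever $\mathcal G$ is. Such a separated condition could also be reached through the usual Carath\'eodory theorem. It is the unseparated condition (ii) that calls for Theorem \ref{thm:dubins}.
\end{remark}

The reduction applies to single-valued constraints as well.

\begin{corollary}[Sparse and low-rank multipliers]
Let $g$ be Lipschitz near $\bar x\in S$, and suppose that $\lambda$ satisfies
\begin{equation} \label{in:kkt}
  \nullv\in\partial(\varphi+\iota_S+\scal{\lambda}{g})(\bar x).
\end{equation}

(i) If $g$ takes values in $\R^N$, then $(\ref{in:kkt})$ is also satisfied by a vector with at most $n$ nonzero entries, each having the sign of the corresponding entry of $\lambda$.

(ii) If $g$ takes values in the symmetric matrices, paired by the trace, and $\lambda$ is positive semidefinite, then $(\ref{in:kkt})$ is also satisfied by a positive semidefinite matrix, with range contained in that of $\lambda$, whose rank $r$ satisfies $r(r+1)/2\le n$.
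\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:dubins}(i). In case (i), let $K$ be the convex cone generated by the vectors $\lambda_ie_i$. In case (ii), let $K$ be the cone of positive semidefinite matrices with range contained in that of $\lambda$. The smallest face of this cone containing a matrix of rank $r$ has dimension $r(r+1)/2$.
\end{proof}

In both cases the sign and complementarity conditions are preserved. For smooth data, assertion (ii) is the bound of Barvinok \cite{Barv95} and Pataki \cite{Pata98}.

The last result concerns problems in which the scenarios are drawn at random, rather than selected. It shows that a stationary point of an expected cost is nearly stationary for a sample average.

\begin{theorem}[Subgradients of sample averages] \label{thm:sampling}
Let $\omega_1,\omega_2,\dots$ be independent samples from a probability space $\Omega$, and let $g:\R^n\times\Omega\longrightarrow\R$. Suppose that:

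(i) $g(x,\cdot)$ is integrable for every $x$;

(ii) $g(\cdot,\omega)$ is $L$-Lipschitz for every $\omega$.

\noindent Put $\bar g=\E g(\cdot,\omega_1)$ and $\hat g_k=\frac1k\sum_{j=1}^kg(\cdot,\omega_j)$. Then, for all $\bar x\in S$, $v\in\partial(\bar g+\iota_S)(\bar x)$ and $k\ge1$,
$$
  \E\Big[\dist{v}{\partial(\hat g_k+\iota_S)(\bar x)}^2\Big]\le\frac{2L^2}{k}.
$$
\end{theorem}

\begin{proof}
For $\delta>0$ and an $L$-Lipschitz function $h$, set
$$
  d_\delta(h)=\inf\{|w-v|:\ w\in\partial(h+\iota_S)(x),\ x\in S\cap U_\delta\}.
$$
By Proposition \ref{pro:dual}, this is the decrease rate of the single function $h-\scal{v}{\cdot}$, that is,
$$
  d_\delta(h)=\inf_{\substack{x\in S,\ r>0\\ \ball{x}{r}\subseteq U_\delta}}\ \max_{z\in S\cap\ball{x}{r}}\frac{h(x)-h(z)-\scal{v}{x-z}}{r}.
$$
Hence $0\le d_\delta\le L+|v|$, and $d_\delta$ is upper semicontinuous, thus Borel, for locally uniform convergence. By Remark \ref{rem:calculus}(ii), $d_\delta(h)$ increases to $\dist{v}{\partial(h+\iota_S)(\bar x)}$ as $\delta\downarrow0$.

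The strong law of large numbers, applied on a countable dense set, and hypothesis (ii) show that almost surely $\hat g_N\to\bar g$ locally uniformly. Since $d_\delta(\bar g)=0$, it follows that $\E\,d_\delta(\hat g_N)^2\to0$ as $N\to\infty$.

Now fix $\omega_1,\dots,\omega_N$, a point $x\in S\cap U_\delta$ and $w_0\in\partial(\hat g_N+\iota_S)(x)$. Let $i_1,\dots,i_k$ be independent and uniform in $\{1,\dots,N\}$. For $j=1,\dots,k$ in turn, apply Proposition \ref{pro:splitting} at $x$ to $w_{j-1}$, with
$$
  f=\iota_S+\frac1k\sum_{l<j}g(\cdot,\omega_{i_l})+\frac{k-j}{k}\,\hat g_N,\qquad h_i=\frac{g(\cdot,\omega_i)}k,\qquad p_i=\frac1N,
$$
and let $w_j$ be the resulting vector with index $i_j$. This defines a martingale whose increments have second moment at most $2L^2/k^2$. Moreover, $w_k\in\partial(\tilde g+\iota_S)(x)$, where $\tilde g=\frac1k\sum_{l\le k}g(\cdot,\omega_{i_l})$. So the mean of $d_\delta(\tilde g)^2$ over the indices is at most $|w_0-v|^2+2L^2/k$. Taking the infimum over $x$ and $w_0$, one sees that it is at most $d_\delta(\hat g_N)^2+2L^2/k$.

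Finally, integrate with respect to $\omega_1,\dots,\omega_N$. The indices are pairwise distinct with a probability $\pi_N$ tending to $1$, and for distinct indices $\tilde g$ has the law of $\hat g_k$. Therefore
$$
  \pi_N\,\E\,d_\delta(\hat g_k)^2\le\E\,d_\delta(\hat g_N)^2+\frac{2L^2}{k}.
$$
Let $N\to\infty$, and then let $\delta\downarrow0$, using monotone convergence.
\end{proof}

Theorem \ref{thm:sampling} is one-sided and concerns one subgradient at a time. It should be compared with the uniform, two-sided laws studied by Tian and Royset. Those laws can fail under (i) and (ii) alone \cite{TiaRoy25}, and they hold under additional separability or definability conditions \cite{TiaRoy26}. The estimate above needs no such condition, and its constant depends neither on $n$ nor on $S$.

\end{document}
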